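# Finite Memory and the Degree Exponents of Spike Flow Graphs at Low Charge Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the spike flow neural network of Piękniewski and Schreiber when each unit can store only a limited charge. The weights are Gaussian, the temperature is fixed, and the capacities are independent copies of a fixed random variable $M$. Initially $n$ randomly chosen neurons out of $N$ hold one charge each, where $n\to\infty$ and $n/N\to0$. We prove that the in-degree counts produced by the Metropolis dynamics have a deterministic limit, and we find its tail when the running time is then sent to infinity. Equal capacities $m$ give a power law with exponent 2, cut off exponentially at degrees of order $m$. For $\mathbb P(M\ge k)\sim c_0k^{-\alpha}$ the exponent was conjectured to be $\alpha+2$. In our regime this fails for every $\alpha$: the exponent is $2$ for $\alpha<1$, $3/2$ for $\alpha=1$, and $1+\alpha$ for $\alpha>1$. Limiting the memory of the units can thus make the tail heavier. The cause is a moving front of saturated neurons.

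*Key words:* scale-free graph, stochastic neural network, finite capacity, winner-take-all dynamics

## 1. Introduction

Power-law degree distributions are common in complex networks (Albert and Barabási, 2002), but the evidence from nervous systems is mixed. Functional brain networks have been reported to be scale-free with exponent close to 2 (Eguíluz et al., 2005), and also to follow an exponentially truncated power law (Achard et al., 2006). The neuronal network of C. elegans has an exponential tail (Amaral et al., 2000).

Piękniewski and Schreiber (2008) suggested that the deciding factor is the memory of the processing units. In their model neurons exchange charge under a spin glass energy, and memory is measured by the charge a neuron can hold. For infinite capacities they argued that charge climbs a fixed ranking of the neurons, and that this winner-take-all rule gives a graph of transfers with exponent 2. For capacities with a power tail of index $\alpha$ they conjectured exponent 2 at moderate degrees and $\alpha+2$ at high degrees.

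Later work treated the spectrum of the winner-take-all graph (Schreiber, 2008) and a geometric version of the model (Piersa et al., 2010). Without capacities, the path of one charge is a sample space reducing process in the sense of (Corominas-Murtra et al., 2015), and different paths are independent. Capacities destroy this independence. With unit capacities the winner-take-all rule is a random sorting algorithm whose running time is known, see (Olesker-Taylor, 2025). We know of no earlier theorem on the degrees under finite capacities.

In this paper we determine them for the network dynamics itself, when the total charge $n$ is large but is $o(N)$. Let $\Psi(k)$ be the number of neurons of in-degree at least $k$, divided by $n$, in the limit of large size followed by long time. We prove the following.

| Capacities | Order of $\Psi(k)$ | Degree exponent |
|---|---|---|
| $M\equiv m$ | $k^{-1}e^{-\Theta(k/m)}$ | 2, truncated |
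| power tail, $\alpha<1$ | between $k^{-1}\log k$ and $k^{-1}\log^2k$ | $2$ |
| power tail, $\alpha=1$ | between $k^{-1/2}$ and $k^{-1/2}\sqrt{\log k}$ | $3/2$ |
| power tail, $\alpha>1$ | $\sim\mathbb P(M\ge k)/\mathbb EM$ | $1+\alpha$ |

We also confirm exponent 2 at degrees well below the smallest capacity. The prediction $\alpha+2$ rested on treating a saturated neuron as inactive. In fact such a neuron keeps passing charge on and refilling, and the charge it refuses must go elsewhere. Traffic concentrates at the front between the occupied and the drained part of the ranking.

Section 2 defines the model. Section 3 reduces it to a self-consistent family of birth and death processes. Section 4 studies the front, Section 5 derives the degree laws, and Section 6 concludes. Each theorem is stated at the end of its proof.

## 2. Basic model

There are $N$ neurons with charges $\sigma_i\in\{0,\dots,M_i\}$ and energy
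$$\mathcal H(\sigma)=\frac12\sum_{i\ne j}w_{ij}|\sigma_i-\sigma_j|.\tag{1}$$
The weights $w_{ij}=w_{ji}$ are independent standard Gaussians, and $w_{ii}=0$. The capacities $M_i$ are independent of the weights and of each other. They are copies of a variable $M\in\{1,2,\dots,\infty\}$ whose law does not depend on $N$. We put $\mu=\mathbb EM$ and $g(h)=\mathbb E(M\wedge h)$.

Initially $n$ distinct, uniformly chosen neurons hold one charge each, and
$$n\to\infty,\qquad \rho:=n/N\to0.\tag{2}$$
For every ordered pair $(i,j)$, a transfer of one charge from $i$ to $j$ is proposed at rate $1/n$. If $\sigma_i>0$ and $\sigma_j<M_j$, it is accepted with probability $\min(1,e^{-\beta\Delta\mathcal H})$. Here $\beta\in(0,\infty]$ is fixed, and $\beta=\infty$ means acceptance exactly when $\Delta\mathcal H\le0$. This is the original dynamics run in continuous time.

The in-degree of a neuron in the spike flow graph is the number of charges it has received. Let $\mathcal N_k(T)$ count the neurons of in-degree at least $k$ at time $T$. We shall show that, for $k\ge2$, $\mathcal N_k(T)/n$ has a deterministic limit $\Psi_T(k)$, and we set $\Psi(k)=\lim_{T\to\infty}\Psi_T(k)$. The graph has *exponent* $\gamma$ if $\Psi(k)=k^{1-\gamma+o(1)}$. By power-law capacities we mean that
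$$\mathbb P(M\ge k)\sim c_0k^{-\alpha},\qquad c_0,\alpha>0.\tag{3}$$
The letters $c,C$ denote positive constants which may change from line to line.

## 3. Winner-take-all dynamics with saturation

### 3.1. The ranked system and its limit

A *profile* is a function $\pi:[0,\infty)\to[0,1]$ which is Lipschitz on some $[0,L]$ and vanishes beyond $L$. The *ranked system* $\eta$ has neurons $1,\dots,\lfloor Ln\rfloor$, capacities as above, and independent Bernoulli initial charges with means $\pi(i/n)$. Proposals occur at rate $1/n$ per pair. A feasible transfer from $i$ to $j$ is accepted exactly when $j<i$.

Its limit is described as follows. At each $x\ge0$ place a neuron with capacity $M$ and a Bernoulli initial charge of mean $\pi(x)$. It receives independent Poisson arrival and departure signals at rates $a(x,t)$ and $b(x,t)$, and obeys them whenever feasible. Let $\zeta_x(t)$ be its charge and $D_x(t)$ its number of accepted arrivals. With
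$$p=\mathbb P(\zeta_x(t)>0),\qquad q=\mathbb P(\zeta_x(t)<M),\qquad u=\mathbb E\zeta_x(t),$$
we require
$$a(x,t)=\int_x^\infty p(y,t)\,dy,\qquad b(x,t)=\int_0^xq(y,t)\,dy.\tag{4}$$
A change of the rates changes $p,q,u$ by at most its time integral. Hence Picard iteration gives a unique solution, and $p,q,u$ are Lipschitz in $x\in[0,L]$ with constant $\mathrm{Lip}(\pi)+2t$.

Convergence follows by the interaction graph method, cf. (Graham and Méléard, 1997). The history of a neuron up to time $T$ depends only on the cluster found by following proposals backwards in time. This cluster is dominated by a Yule process of rate $2L$, and two clusters meet with probability $O(1/n)$. Bounded functions of two different histories therefore have covariance $O(1/n)$. So the empirical versions of (4) are within $O(n^{-1/2})$ of their means in $L^2$.

Let $e(t)$ be the largest total variation distance between the laws of (capacity, charge, in-degree) at $i$ and at $x=i/n$. The forward equations give $e(t)\le C\int_0^te+O(n^{-1/2})$. By Gronwall's lemma and the covariance bound, for $k\ge1$ the in-degree counts of the ranked system satisfy
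$$\frac{\mathcal N^\eta_k(T)}n\longrightarrow\Psi^\pi_T(k):=\int_0^\infty\mathbb P(D_x(T)\ge k)\,dx\quad\text{in probability}.\tag{5}$$

Now run two ranked systems with the same capacities and proposals, which is the basic coupling of (Liggett, 1985). If only one of them makes a transfer, it had strictly more charge at the source or strictly less at the target. So the coupling preserves coordinatewise order and never increases the $\ell^1$ distance. In the limit, *a larger profile gives larger $u,p,a$ and smaller $q,b$.*

Put $U(x,t)=\int_x^\infty u(y,t)\,dy$ and $J=ab$. Then
$$\partial_tu=aq-bp=\partial_xJ,\qquad\partial_tU=-J.\tag{6}$$
Suppose $\int\pi=1$. Then $a\le U\le1$ and $\int_0^\infty J\,dt\le1$. Since $p+q\ge1$, we have $x-1\le b\le x$, and so
$$\int_0^\infty a(x,t)\,dt\le\frac1{x-1},\qquad \mathbb P(D_x(\infty)\ge k)\le\frac{(x-1)^{-k}}{k!}\qquad(x>1).\tag{7}$$

### 3.2. Energy changes in the network

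Label the neurons in decreasing order of their supports $S_i=-\sum_jw_{ij}$. Put $\ell=\log(1/\rho)$ and $\delta=\sqrt N/\ell$. All statements about the weights below hold with probability tending to one.

We may write $S_i=\sqrt{N-2}\,s_i+s_0$, where $s_1>\dots>s_N$ are the order statistics of independent standard Gaussians and $s_0$ is a common shift. The Gaussian tail function satisfies $\bar\Phi(s_i)=(1+o(1))i/N$ uniformly for $i\ge\sqrt n$, and $|(\log\bar\Phi)'(s)|\le1+s_+$. This has two consequences.

* For some $\theta_N\to0$ we have $|S_i-S_j|\ge6\delta$ unless $|i-j|\le\theta_N(n+i\wedge j)$. In the latter case we call $i,j$ *close*.
* We have $s_i\ge0.9\sqrt\ell$ for $i\le N\rho^{1/2}$, and $s_j\le0.5\sqrt\ell$ for $j\ge N\rho^{1/8}$.

For a configuration $\sigma$ let $A_h=\{l:\sigma_l\ge h\}$, $A=A_1$, and $\chi_i=\max_{h\ge1}|\sum_{l\in A_h}w_{il}|$. Removing a charge from $i$ changes $|\sigma_i-\sigma_l|$ by $-1+2\cdot\mathbf 1\{\sigma_l\ge\sigma_i\}$. Adding one to $j$ changes $|\sigma_j-\sigma_l|$ by $1-2\cdot\mathbf 1\{\sigma_l>\sigma_j\}$. Since $4\max|w_{ij}|\le\delta$,
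$$|\Delta\mathcal H-(S_i-S_j)|\le2\chi_i+2\chi_j+\delta.\tag{8}$$

We control $\chi$ through the operator norms of principal submatrices $W_B$ of the weights; see (Bandeira et al., 2026) for a related use of such norms. Simultaneously for all $B$,
$$\|W_B\|^2\le C\Big(n+\sum_{i\in B}\log(e+i/n)\Big).\tag{9}$$
To prove this, condition on the supports. The conditional mean of $w_{ij}$ is
$$-\frac{S_i+S_j}{N-2}+\frac{\sum_lS_l}{(N-1)(N-2)}.$$
As $\sum S_l^2\le2N^2$, its restriction to $B$ has squared Frobenius norm at most $C|B|$. The remainder $W'$ is centred Gaussian, and $v^TW'v$ has variance at most 2 for unit $v$. A $1/4$-net gives $\mathbb P(\|W'_B\|^2\ge16y)\le2\cdot9^{|B|}e^{-y}$. Take $y=2n+|B|\log9+2\sum_{B}\log(1+i/n)$. The sum over $B$ is at most $2e^{-2n}\prod_i(1+(1+i/n)^{-2})\le2e^{-n}$, which proves (9).

Since $\sum_h|A_h|=n$, for every $B$ we have
$$\sum_{i\in B}\chi_i^2\le n\|W_{A\cup B}\|^2.\tag{10}$$
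Call $i$ *disturbed* if $\chi_i>\delta$. Applying (9) and (10) to sets of at most $n$ disturbed neurons shows that every configuration has at most $Cn\rho\ell^3$ of them.

Because $N^2Te^{-\beta\delta}\to0$, we may assume that all proposals with $\Delta\mathcal H\ge\delta$ are rejected. By (8), two undisturbed neurons which are not close then follow the ranked rule.

Put $Y=n+\sum_{i\in A}(i/n)^{3/4}$. The following rate bounds are uniform in $\sigma$.

1. Proposals from nonempty neurons to disturbed ones have total rate $o(n)$.
2. Proposals from disturbed neurons have total rate at most $Cn\ell^3$. Those aimed at the first $Ln$ neurons, for fixed $L$, have rate $o(n)$.
3. Accepted transfers from disturbed neurons of rank at most $N\rho^{1/2}$ have rate $o(Y)$.

Only the third needs proof. By (9) and (10), the nonempty neurons with $\chi_i\ge\sqrt{\ell N}/10$ make proposals at total rate at most $100\|W_A\|^2/\ell\le CY/\ell$. By (8), each other source in question can send charge only to disturbed neurons or to ranks below $N\rho^{1/8}$. These sources contribute at most $Cn\ell^3\rho^{1/8}+o(n)=o(n)$.

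Consider now $\mathcal V=\sum_i\sigma_i(1+i/n)^{-1/4}\in[0,n]$. An undisturbed source $i\ge10n$ has at least $i/4$ empty undisturbed targets of rank at most $i/2$. These add at least $c(i/n)^{3/4}$ to the drift of $\mathcal V$. Disturbed neurons account for only $O(n\rho^{1/4}\ell^3)=o(n)$ of $Y$.

Negative contributions to the drift come from close pairs and from the transfers in items 1 and 3, in total $o(Y)$. They also come from disturbed sources of rank above $N\rho^{1/2}$, in total at most $Cn\ell^3\rho^{1/8}$. The drift is therefore at least $cY-Cn$, whence
$$\mathbb E\int_0^TY\,dt\le C_Tn.\tag{11}$$

Call a proposal an *error* if it involves one of the first $Ln$ neurons and its outcome differs from the ranked rule. Close pairs of this kind are proposed at rate $o(n)$. By items 1–3 and (11), *the expected number of errors up to time $T$ is $o(n)$ for each fixed $L$.*

### 3.3. The scaling limit

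We first discard the ranks $j>Xn$, for large $X$. By item 1, only $o(n)$ arrivals take place at disturbed neurons. While $j$ is undisturbed, it accepts charge only from disturbed sources or sources of rank at least $j/2$. Its arrival rate is thus at most $C\rho\ell^3+2(j/n)^{-3/4}Y/n$.

Stop when $\int Y\,dt$ reaches $X^{1/8}n$. By (11), this happens before $T$ with probability at most $C_TX^{-1/8}$. Until then, the expected number of these neurons with two or more such arrivals is at most
$$\sum_{j>Xn}\big(CT\rho\ell^3+2X^{1/8}(j/n)^{-3/4}\big)^2\le CnX^{-1/4}+o(n).$$
Their contribution to $\mathcal N_k(T)/n$, for $k\ge2$, therefore vanishes in probability as $N\to\infty$ and then $X\to\infty$.

Next fix a small $\varepsilon>0$ and let $L=\varepsilon^{-2}$. During $[0,\varepsilon]$ let each charge independently be offered each neuron at rate $1/n$. The proposals of a neuron are taken to be the offers of its lowest-numbered charge.

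Mark a charge if it starts among the first $Ln$ neurons, suffers an error, or is offered a nonempty neuron. In the last case mark also the occupant of that neuron, if it is alone. The expected number of marks is at most $2\varepsilon n+o(n)$. An unmarked charge is always alone. At time $\varepsilon$ it sits at the least rank it has been offered, provided that rank is at most $Ln$.

These least ranks are independent of each other and of the capacities, and exceed $j$ with probability $e^{-\varepsilon j/n}$. Poissonize their number, and discard multiple occupancies and ranks beyond $Ln$. This couples $\sigma(\varepsilon)$, at expected $\ell^1$ distance at most $C\varepsilon n+o(n)$, with the initial state of a ranked system with profile
$$\pi_\varepsilon(x)=\frac{\varepsilon e^{-\varepsilon x}}{1-e^{-1/\varepsilon}}\mathbf 1\{x\le L\}.$$

From time $\varepsilon$ on, use common proposals. Transfers between two neurons beyond $Ln$ leave the $\ell^1$ distance unchanged, because $\eta$ vanishes there. So only errors increase the distance, and its mean stays below $C\varepsilon n+o(n)$.

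Apart from errors, arrivals among the first $Xn$ neurons which occur in only one system have rate at most $(X+1)\|\sigma-\eta\|_1$. The arrivals there before time $\varepsilon$ have mean at most $X\varepsilon n$. Hence the expected number of these neurons whose two in-degrees differ is at most $CX(1+T)\varepsilon n+o(n)$.

Combine this with (5) and (7), taking $\varepsilon\to0$ before $X\to\infty$. For every $\lambda>0$ we get
$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\mathbb P\big(|\mathcal N_k(T)/n-\Psi^{\pi_\varepsilon}_{T-\varepsilon}(k)|>\lambda\big)=0.$$
In particular the numbers $\Psi^{\pi_\varepsilon}_{T-\varepsilon}(k)$ are Cauchy as $\varepsilon\to0$. This proves our first result.

**Theorem 1.** *Assume (2). For every capacity law, $k\ge2$ and $T>0$, the ratio $\mathcal N_k(T)/n$ converges in probability to*
$$\Psi_T(k)=\lim_{\varepsilon\to0}\Psi^{\pi_\varepsilon}_{T-\varepsilon}(k).$$
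*The limit depends neither on $\beta$ nor on the way $n$ grows with $N$.*

## 4. The charge front

Call a profile *admissible* if it is nonincreasing, bounded by $1/10$, 1-Lipschitz on $[0,L]$, and has integral one. This includes $\pi_\varepsilon$ for small $\varepsilon$. From now on, all constants and all times used in lower bounds are uniform over admissible profiles. By Theorem 1, the resulting bounds on $\Psi^\pi$ pass to $\Psi$.

**Monotonicity.** As $x$ grows, $a$ and $\pi$ decrease while $b$ increases. Given $M$, the charge $\zeta_x(t)$ is thus stochastically nonincreasing in $x$. So $u$ and $p$ are nonincreasing, $q$ is nondecreasing, and $b$ is convex.

Since $\partial_x(b-a)=p+q\in[1,2]$, the function $b-a$ has a unique zero $z(t)\in(0,1]$. We call it the *front*. It is continuous in $t$, and
$$|x-z|\le|a-b|\le2|x-z|.\tag{12}$$

**Scaling.** We combine homogeneity with comparison, an idea due to Bénilan and Crandall (1981). For $\lambda\ge1$, the processes $\zeta_{x/\lambda}(\lambda t)$ solve (4) with profile $\pi(x/\lambda)\ge\pi(x)$. By Section 3.1,
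$$\lambda U(x/\lambda,\lambda t)\ge U(x,t),\qquad\lambda z(\lambda t)\ge z(t).$$
Differentiating the first inequality at $\lambda=1$ gives $tJ\le U+xu$. Monotonicity gives $xu\le1-U$. Consequently
$$J(x,t)\le1/t,\qquad tz(t)\ \text{is nondecreasing}.\tag{13}$$
In particular $a\wedge b\le t^{-1/2}$. As $z\le1$, the function $z(t)+\log t$ is also nondecreasing.

**A criterion for high degree.** A neuron is never both empty and full, so its jump rate is at least $a\wedge b$. Its number of jumps is at most $2D_x+1$. Comparison with a Poisson variable gives
$$\Lambda_T(x):=\int_0^Ta\wedge b\,dt\ge4k\quad\Longrightarrow\quad\mathbb P(D_x(T)\ge k)\ge\tfrac12.\tag{14}$$

**Relaxation.** Let $x>1/\mu$ and choose $h$ with $xg(h)>1$. Integrating $u\ge g(h)-hq$ over $[0,x]$ gives $b(x,t)\ge c_x>0$. Together with (7), this yields $\int_0^\infty a(y,t)\,dt\le C_x/(1+y)$ for $y\ge x$. Hence $\int_x^\infty\mathbb E\zeta_y^2\,dy\le C_x$. Cauchy–Schwarz now gives $U^2\le C_xa$, so $\partial_tU\le-c_xU^2$ and
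$$U(x,t)\le C_x/t\qquad(x>1/\mu).\tag{15}$$

**Filling and draining.** Let $s<t$, $v>0$, $sv^2\ge2$ and $h=v(t-s)/2$. Suppose $z\ge y+v$ throughout $[s,t]$. At $y$ we then have $a-b\ge v$ and $b/a=J/a^2\le\vartheta:=1/(sv^2)\le1/2$.

Let $Z$ count arrival signals minus departure signals, and put
$$\xi=(Z(t)-Z(s))_+,\qquad\Delta=\max_{s\le r\le t}(Z(r)-Z(t)).$$
The increment of $Z$ has mean at least $2h$ and variance at most three times its mean. Also $\vartheta^{Z(t)-Z(r)}$ is a supermartingale in reversed time, so $\mathbb P(\Delta\ge j)\le\vartheta^j$. Considering the last refused arrival, if there is one, we obtain
$$\zeta_y(t)\ge(\zeta_y(s)+\xi)\wedge M-\Delta,\qquad\mathbb P(\xi<h)\le\frac6h,\qquad\mathbb E\Delta\le\frac2{sv^2}.\tag{16}$$
The pair $(\xi,\Delta)$ is independent of $(M,\zeta_y(s))$. If instead $z\le y-v$ on $[s,t]$, the symmetric argument gives variables with the same properties such that
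$$\zeta_y(t)\le(\zeta_y(s)-\xi)_++\Delta.\tag{17}$$
We call $v$ the *gap* in these estimates. Since $a\le1$ and $g$ is concave, we also always have $u\le g(1+t)$.

**Total traffic.** Put $R(t)=\int_0^2a\wedge b\,dx$. We have $\int_0^zaq=b(z)^2+\int_0^zbp$ and $b(z)^2=2\int_0^zbq$. Therefore the total arrival rate in $[0,2]$ satisfies
$$\int_0^2aq\,dx\le3R(t).\tag{18}$$

To bound $R$, let $\bar u$ be an upper bound for $u$ over the period considered. Set $u=\bar u$ and $J=0$ on $x<0$, and let $\nu_t=-du(\cdot,t)$, a positive measure. For $w\ge0$ put
$$K_w(t)=\int_0^\infty u(x-w,t)u(x,t)\,dx.$$
Then $0\le K_w\le\bar u$, and $K_w$ is $\bar u^2$-Lipschitz in $w$. By (6) and integration by parts,
$$\partial_tK_w=I_w(t):=\int\big[J(y-w,t)+J(y+w,t)\big]\,\nu_t(dy).\tag{19}$$
This measures the flux near a steep part of $u$, wherever that part moves.

## 5. Power laws for spike-flow in-degrees

### 5.1. Moderate degrees and equal capacities

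Let $1/\mu<x\le1$. By (15), $\int_0^TJ(x,t)\,dt\ge0.8$ for large $T$. Whenever $a(x)\ge8x$, convexity of $b$ gives
$$J(4x)\ge(a(x)-3x)\,4b(x)\ge\tfrac52J(x).$$
Such times therefore carry flux at most $0.4$ through $x$. At the other times $a\vee b\le8x$, so $\Lambda_T(x)\ge1/(20x)$. Applying (14) on $[1/(160k),1/(80k)]$ gives $\Psi(k)\ge1/(320k)$ whenever $160k<\mu$.

Suppose next that $M\ge m$ and $2\le k<m$. Then $x-1/m\le b\le x$, and the first $k$ arrival signals are all accepted. For $x>1/m$,
$$\frac{U(x,0)-U(x,T)}x\le\int_0^Ta\,dt\le\frac1{x-1/m}.$$
For the profiles $\pi_\varepsilon$, the left side tends to $1/x$ as $\varepsilon\to0$ and $T\to\infty$. If $\Gamma_k$ is a sum of $k$ unit exponentials, then $\int_0^\infty\mathbb P(\Gamma_k\le1/x)\,dx=1/(k-1)$. Hence $|\Psi(k)-1/(k-1)|\le1/m$.

Now let $M\equiv m$. Put $d=|x-1/m|$ and $\lambda(d)=m\log(1+1/(md))$.

* For $x>1/m$ we have $b\ge d+U/m$. By (6), $\int_0^\infty a\,dt\le\lambda(d)$.
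* For $x<1/m$ we have $a\ge U/m$ and $U\ge md$. So $\int_0^\infty b\,dt\le\lambda(d)$, and $D_x$ exceeds the number of departures by at most $m$.

Using $e^y-1\ge ye^{y/2}$, we find
$$\int_0^\infty\mathbb P(\Gamma_k\le\lambda(r))\,dr=\mathbb E\frac1{m(e^{\Gamma_k/m}-1)}\le\frac1{k-1}\Big(1+\frac1{2m}\Big)^{1-k}.$$
This bounds the contribution of $x>1/m$. For $x<1/m$ use it with $k-m$ in place of $k$ if $k>2m+2$, and use the trivial bound $1/m$ otherwise. Thus $\Psi(k)\le Ck^{-1}e^{-ck/m}$.

For the converse let $t\ge m^2$, so that $u$ is $3t$-Lipschitz on $[0,L]$. One of $u$ and $m-u$ is at least $m/2$ at $1/m$. Hence
$$U(1/m,t)=\int_0^{1/m}(m-u)\,dx\ge\frac{m^2}{24t}.$$
Both $a$ and $b$ are therefore at least $m/(24t)$ at $1/m$. They are 1-Lipschitz, so $a\wedge b\ge m/(48t)$ on $[1/m,1/m+d]$ for $m^2\le t\le m/(48d)$. With $d=e^{-192k/m}/(48m)$, criterion (14) gives $\Psi(k)\ge d/2$. This handles $k\ge m/160$, and smaller $k$ were treated above. We have obtained the following.

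**Theorem 2.** *The limit $\Psi$ of the network in regime (2) has these properties.*

*(a) For every capacity law, $\Psi(k)\ge1/(320k)$ for $2\le k<\mathbb EM/160$.*

*(b) If $M\ge m$ almost surely, then $|\Psi(k)-1/(k-1)|\le1/m$ for $2\le k<m$.*

*(c) There are absolute constants $c,C$ such that, if $M\equiv m$, then for all $m\ge1$ and $k\ge2$,*
$$\frac ck\,e^{-Ck/m}\le\Psi(k)\le\frac Ck\,e^{-ck/m}.$$

### 5.2. Power-law capacities with finite mean

For the rest of this section we assume (3), and constants may depend on the law of $M$. Let first $\alpha>1$. We show that high degrees come almost entirely from filling large neurons. Put $x_*=1/\mu$ and
$$V(t)=U(x_*,t)=\int_0^{x_*}(\mu-u)\,dx,$$
a nonincreasing function. Use (19) with $\bar u=\mu$.

The points $y$ with $u(y-)\ge\mu/3$ and $u(y+)\le2\mu/3$ lie in $[0,3]$ and have $\nu_t$-mass at least $\mu/3$. Since $M$ is integrable, $\mathbb E(M;B)\ge\mu/3$ implies $\mathbb P(B)\ge c$. Hence $p\ge c$ to the left of such a point $y$, and $q\ge c$ to its right.

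It follows that $a\vee b\ge c|x-y|$, and so $a\wedge b\le CJ/|x-y|$. Averaging over $y$ gives, for any $r\in(0,1)$,
$$R(t)\le2r+C\int_r^3I_w(t)\,\frac{dw}w.$$
Moreover $K_w(2s)-K_w(s)\le2\mu\|u(\cdot,2s)-u(\cdot,s)\|_1\le8\mu V(s)$. Taking $r=s^{-2}$, we get
$$\int_s^{2s}R\,dt\le CV(s)\log s+2/s\qquad(s\ge2).\tag{20}$$

In the other direction, (4) gives
$$R\ge\int_0^z(z-y)q\,dy+\int_z^2(y-z)p\,dy.$$
Fix $1<\tau<\min(\alpha,2)$. Hölder's inequality gives $\mu-u\le Cq^{1-1/\tau}$ and $u\le Cp^{1-1/\tau}$. Apply it once more, using that $|y-z|^{1-\tau}$ is integrable on $[0,2]$. With (15) this yields
$$V\le\int_0^z(\mu-u)+\int_z^2u+U(2,t)\le CR^{1-1/\tau}+C/t.$$
Evaluating at the minimum of $R$ on $[s,2s]$, we obtain
$$V(2s)\le C\big(s^{-1}V(s)\log s+s^{-2}\big)^{1-1/\tau}+C/s.$$
If $0<\omega<\tau-1$, then $(1+\omega)(1-1/\tau)>\omega$. Induction over dyadic $s$, with a sufficiently large constant, gives $V(s)\le Cs^{-\omega}$. Together with (20), this shows that
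$$V(t)+\int_t^\infty R\,ds\le C_\omega t^{-\omega}\qquad\text{for all }0<\omega<\min(\alpha-1,1).\tag{21}$$
Choose such an $\omega$ larger than $1-1/\alpha$.

Let $E_x$ count departures if $x<x_*$ and arrivals if $x>x_*$. In either case its rate is at most $V(t)$. Take $T=ck^{1/(1-\omega)}$ so that $\int_0^TV\le k/4$. The probability of $k/2$ counts before $T$ is then at most $e^{-ck}$.

Since $\int_0^{x_*}bp\le\int_0^{x_*}aq$, the later counts can be bounded by (18), (21) and Markov's inequality. Using (7) for $x>2$, we get
$$\int_0^\infty\mathbb P(E_x\ge k)\,dx\le Ck^{-1/(1-\omega)}=o(k^{-\alpha}).$$
For $x<x_*$ we have $D_x\le M+E_x$, and for $x>x_*$ we have $D_x=E_x$. So for every fixed $\varepsilon>0$,
$$\Psi(k)\le x_*\mathbb P(M\ge(1-\varepsilon)k)+o(k^{-\alpha}).$$
Conversely, a full neuron has received at least $M-1$ charges, and $\int_0^{x_*}q\le V\to0$. Hence $\Psi(k)\ge x_*\mathbb P(M\ge k+1)$. Together these give $\Psi(k)\sim\mathbb P(M\ge k)/\mu$.

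### 5.3. Infinite mean: the position of the front

Let $\alpha\le1$ and $\kappa=(1-\alpha)/(2-\alpha)\in[0,1/2)$. Put $\bar z(t)=t^{-\kappa}$ if $\alpha<1$, and $\bar z(t)=1/\log t$ if $\alpha=1$. In these two cases $g(h)\asymp h^{1-\alpha}$ and $g(h)\sim c_0\log h$ respectively, so $\bar z\,g(t\bar z)\asymp1$. We claim that, for some $t_0$,
$$z(t)\asymp\bar z(t),\qquad Q(t):=\int_0^ta(0,s)\,ds\le Ct\bar z(t)\qquad(t\ge t_0).\tag{22}$$

For the upper bound write $z(t)=4v$. We may assume $tv^2\ge24$. By (13), $z\ge2v$ on $[t,2t]$, so (16) gives $u(y,2t)\ge g(vt/2)/4$ for $y\le v$. The total mass is one, hence $vg(vt/2)\le4$ and $v\le C\bar z(t)$. The bound on $Q$ follows from $a(0,s)\le2z(s)$.

For the lower bound fix a small $\varepsilon$, and suppose $z(t)\le\varepsilon\bar z(t)$ for some large $t$. By the upper bound and (13), for $s\le t$,
$$z(s)\le\bar z(t)\min\{C(t/s)^{1/2},\varepsilon t/s\}\le C\sqrt\varepsilon\,\bar z(t)(t/s)^{3/4}.$$
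Hence $Q(t)\le h/2$ with $h=C\sqrt\varepsilon\,t\bar z(t)$. Poisson domination and (7) give $\int\mathbb E(\zeta_y(t)-h)_+\,dy=o(1)$ as $t\to\infty$. Splitting the mass at any point $y$, we find
$$1\le yg(h)+ha(y,t)+o(1).$$
Take $y=z(t)+4h/t$. By (12) and (13), $a(y,t)\le1/(4h)$, while $yg(h)\le C\sqrt\varepsilon$. This is impossible for small $\varepsilon$, and (22) follows.

### 5.4. Infinite mean: traffic during the passage of the front

Fix a small $x$, and let $t$ be the first time after $t_0$ with $z(t)=x$. Then $\bar z(t)\asymp x$, and $z\ge x$ on $[t/2,t]$. We shall prove that
$$\Lambda_t(x)\ge c\,x^{-1}\log t.\tag{23}$$

Put $\theta=(1/2-\kappa)/1000$, and let $v$ run over the dyadic numbers in $[xt^{-2\theta},xt^{-\theta}]$. There are at least $c\log t$ of them. Let $s_v$ be the last time in $[t/2,t]$ with $z\ge x+v$, or $t/2$ if there is none. By (13), $t-s_v\ge tv/(2x)$.

On $(s_v,t]$ we have $b\le a\le3v$ at $x$, by (12) and (13). With $F_v=\int_{s_v}^tJ(x,s)\,ds$, this gives
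$$\sum_v\frac{F_v}v\le\int_{t/2}^tJ\sum_{v\ge a/3}\frac1v\,ds\le6\Lambda_t(x).$$
So it suffices to show that $F_v\ge cv/x$.

By (6), $F_v$ is the mass gained by $[0,x]$ during $[s_v,t]$. Apply (16) with gap $x-y$ at each $y\le x-2t^{-1/2}$. The terms $\mathbb E\Delta$ integrate to $O(t^{-1/2})$. On the rest of $[0,x]$ we have $u\le2/x$, so the loss there is at most $C/(x\sqrt t)$.

For $y\le x/2$, the parameter $h$ in (16) lies between $x(t-s_v)/4$ and $tx$. The charge $\zeta_y(s_v)$ is at most one plus a Poisson variable of mean at most $Q(t)\le Ctx$, independent of $M$. So $M-\zeta_y(s_v)\ge h$ with probability at least $c(tx)^{-\alpha}$. Hence
$$F_v\ge cx^2(t-s_v)(tx)^{-\alpha}-\frac C{x\sqrt t}.$$
If $\alpha<1$, then $tx^2(tx)^{-\alpha}\asymp1$. The first term is at least $cv/x$, and the second is negligible. If $\alpha=1$ and $s_v=t/2$, the right side is at least $cx$, which exceeds $v/x$.

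It remains to treat $\alpha=1$ with $s_v>t/2$, so that $z(s_v)=x+v$. Put $\tau=tv/100$. Within $[t/2,t]$ the front falls by at most $v/50$ in time $\tau$. Thus $z\ge x+0.98v$ on $[s_v,s_v+\tau]$, and $z\le x+0.02v$ on $[t-\tau,t]$.

Use (16) and (17) on these intervals with gap $0.08v$. For large $t$ we have $h\ge t^{0.997}$, and so $g(h)\ge0.995g(t)$. We obtain
$$u(y,s_v+\tau)\ge0.99g(t)\qquad(x\le y\le x+0.9v),$$
$$u(y,t)\le g(2t)-g(h)+O(1)\le0.01g(t)\qquad(y\ge x+0.1v).$$
Everywhere $u\le1.01g(t)$. So $[x,x+0.9v]$ loses mass at least $vg(t)/2$ between these two times. Mass can leave this interval only through $x$. Therefore $F_v\ge vg(t)/2\ge cv/x$, and (23) is proved.

By (22), the right side of (23) has order $x^{-1}\log(1/x)$ if $\alpha<1$, and order $x^{-2}$ if $\alpha=1$. Apply (14) on $[X,2X]$, with $X=ck^{-1}\log k$ and $X=ck^{-1/2}$ respectively. This gives $\Psi(k)\ge X/2$ for large $k$.

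### 5.5. Infinite mean: upper bounds

For large $T$ let $X=C\bar z(T)$ be such that $z\le X/2$ after time $T$. For $x\ge X$ we then have $b\ge x/2$, so $\int_T^\infty a\,dt\le2/x$. Markov's inequality, (7) and (18) give
$$\Psi^\pi_\infty(k)\le X+\frac1k\Big(3\int_0^TR\,dt+2\log\frac2X\Big)+\frac1{k!}.\tag{24}$$
By (12) and (13),
$$a\wedge b\le\min\{t^{-1/2},\,J/|x-z|\},\qquad J\le1/t.\tag{25}$$
Hence $\int_0^TR\le C\log^2T$. For $\alpha<1$, taking $T=k^{1/\kappa}$ gives $\Psi(k)\le Ck^{-1}\log^2k$.

For $\alpha=1$ we need the sharper estimate
$$\int_0^TR\,dt\le C\log T\,\log\log T.\tag{26}$$
Take $\bar u=2g(T+1)\asymp\log T$. For $4\le t\le T$ put
$$v_j=\frac{2^j}{\sqrt t},\qquad R_j(t)=\frac1{v_j}\int_{2v_j\le|x-z|\le4v_j}J\,dx\le\frac4t.$$
Fix a large constant $j_0$. By (25), $R\le C/t+\sum R_j$, summed over $j\ge j_0$ with $v_j\le1$. In particular $j\le\log_2T$. We split the pairs $(j,t)$ into three classes.

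*Wide scales.* At each time, only $O(\log\log T)$ indices have $1/\bar u<v_j\le1$. They contribute $O(\log T\log\log T)$.

*Fast motion of the front.* Suppose the variation of $z$ on $[t-\sqrt t,t]$ exceeds $v_j/2$. Since $z+\log t$ is nondecreasing and $0<z\le1$, the variation of $z$ on any $[s/2,2s]$ is bounded by a constant. By Fubini's theorem and Markov's inequality, these times occupy measure at most $Cs2^{-j}$ in $[s,2s]$. They contribute $O(2^{-j}\log T)$ for each $j$, and $O(\log T)$ in total.

*The remaining pairs.* Apply (16) and (17) at $z(t)\mp v_j$ on $[t-\sqrt t,t]$, with gap $v_j/2$ and $h=2^{j-2}$. The charge is stochastically monotone in $x$ for each value of $M$, so we may keep only the capacities $M\le h$. This gives
$$\nu_t([z-v_j,z+v_j])\ge(1-12/h)\,\mathbb E(M;M\le h)-2\ge cj.$$
If $z<v_j$, the bound $cj$ holds because $\nu_t$ has an atom of size at least $\bar u/2$ at zero. By (19),
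$$cjR_j(t)\le\int_0^5I_{rv_j(t)}(t)\,dr.$$
On the time interval where $v_j\le1/\bar u$, the function $w(t)=rv_j(t)$ is monotone and at most $5/\bar u$. Also $\frac d{dt}K_{w(t)}(t)\ge I_{w(t)}(t)-\bar u^2|w'(t)|$ almost everywhere. Therefore $\int I_{w(t)}(t)\,dt\le6\bar u$ over that interval. Index $j$ thus contributes at most $C\bar u/j$, and summing over $j$ proves (26).

Taking $\log T=\sqrt{k/\log k}$ in (24) gives $\Psi(k)\le C\sqrt{k^{-1}\log k}$. This completes the proof of the main theorem.

**Theorem 3.** *Consider the network in regime (2), with $\mathbb P(M\ge k)\sim c_0k^{-\alpha}$. There are constants $c,C$, depending on the law of $M$, such that as $k\to\infty$:*

*(a) if $0<\alpha<1$, then $ck^{-1}\log k\le\Psi(k)\le Ck^{-1}\log^2k$;*

*(b) if $\alpha=1$, then $ck^{-1/2}\le\Psi(k)\le Ck^{-1/2}\sqrt{\log k}$;*

*(c) if $\alpha>1$, then $\Psi(k)\sim\mathbb P(M\ge k)/\mathbb EM$.*

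*The exponents are $2$, $3/2$ and $1+\alpha$ respectively. Each is strictly smaller than $\alpha+2$.*

The uniform profile $\rho\mathbf 1_{[0,1/\rho]}$ is admissible for every fixed $\rho\le1/10$. By (5), Theorem 3 and parts (a) and (c) of Theorem 2 therefore also hold for the winner-take-all dynamics at these positive charge densities.

## 6. Conclusions

At low charge density, the memory of the units decides the shape of the spike flow graph. With equal capacities, the exponent-2 law extends to degrees of the order of the capacity and no further. One mechanism thus produces exponential, truncated and scale-free tails, which supports the thesis of Piękniewski and Schreiber. With power-law capacities of finite mean, the high degrees reproduce the capacity distribution. With infinite mean the front never stops, and its traffic makes the tail heavier than with no capacity limit at all.

Several questions remain open. Parts (a) and (b) of Theorem 3 leave logarithmic gaps. Our limits are taken first in size, then in time and last in degree, so they do not describe degrees growing at a prescribed rate with $n$. Finally, we have not treated the network itself when $n$ is proportional to $N$. There the interaction terms in (8) are comparable to the supports, and spin glass effects may alter the front.
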